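# A Tight 3/2 Barrier for Linear Two-Sender Index Codes on Clique-Component Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that two senders with overlapping message sets broadcast over a noiseless channel to receivers that each want one distinct message and already know some others. Two-sender unicast index coding (TSUIC) asks for the least total length that allows zero-error decoding. We study side-information digraphs whose strongly connected components are cliques. With one sender, clique cover is optimal on these digraphs and on all their induced sub-digraphs. With two senders, it is within a factor 3/2 of optimal. We prove that no linear scheme has a better guarantee on this class: there are explicit instances where a binary quadratic code beats every vector linear code, over every finite field, by a factor arbitrarily close to 3/2. We also prove that an algorithm approximating the optimal rate on this class within a fixed factor below 3/2 would compute the rate of every single-sender unicast problem to arbitrary precision. Finally, linear codes can be suboptimal even when the only cycles are disjoint 2-cycles.**

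## I. Introduction

An index code shortens a broadcast by using the messages that the receivers already hold [1], [2]. The simplest such code partitions the side-information digraph into cliques and transmits one sum per clique. For a single sender, this is optimal whenever every strongly connected component is a clique, whatever arcs run between the components.

Ong et al. [3] studied index coding with messages distributed among several senders. Thapa, Ong, and Johnson [4] introduced TSUIC and extended the cycle-cover, clique-cover, and local-chromatic schemes of single-sender unicast index coding (SSUIC) to it. All these schemes are linear. They proved optimality for disjoint cliques that each lie at one sender, and for disjoint cycles satisfying a condition called message connectivity.

Later work expressed the optimal rate [5], [6] and the optimal linear rate [7] through three single-sender sub-problems. These formulas mostly require *fully-participated* interactions, where the arcs from one class of private or common messages to another are either all present or all absent. It is also known that several senders can profit from arcs lying on no cycle, and can save transmissions without a message-connected cycle [5], [8]. Arunachala et al. [6] pointed out that the gap between the schemes of [4] and the optimum had been left unquantified.

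Linear codes are already insufficient for one sender. Lubetzky and Stav [9] separated scalar linear codes from general codes. Blasiak et al. [10] obtained polynomial gaps for vector linear codes, allowing several receivers per message, and Sharififar et al. [11] gave a separation in the unicast setting. Such examples carry over to two senders by giving one sender everything, but their difficulty then comes entirely from the single-sender problem.

In this paper, we ask how far the schemes of [4] can be improved when the single-sender problem is trivial, so that all the difficulty comes from having two senders.

### A. Our contributions

We call a digraph *clique-component* if its strongly connected components are cliques. A short argument shows that two-sender clique cover is within a factor 3/2 of optimal on these digraphs.

Our main result, Theorem 1, shows that this guarantee is the best possible for linear codes. For every $\varepsilon>0$, we construct a clique-component instance, with a size parameter $m$, on which:

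- two-sender clique cover has length $3m$;
- every vector linear code over every finite field has length at least $(3-\varepsilon)m$;
- a quadratic code for one-bit messages has length at most $(2+\varepsilon)m$.

The instances are large, with $\exp(O(\varepsilon^{-3}\log(1/\varepsilon)))$ messages as $\varepsilon\to0$.

Theorem 2 finds the same threshold for general codes. Approximating the two-sender rate of clique-component instances within a fixed factor below 3/2 is at least as hard as computing arbitrary SSUIC rates to arbitrary precision. This is a computable reduction, with no claim of polynomial running time. Theorem 3 gives a smaller, additive separation between linear and general codes when all cycles are disjoint 2-cycles and none is message connected.

The main new tool is a product construction, together with an entropy bound for it (Lemma 2). It turns a large ratio between single-sender rates into a two-sender gap close to 3/2. Two ideas in the construction are borrowed. Combining problems that need different field characteristics follows [9], [10], [12]. Replacing several receivers of one message by a clique is related to the groupcast-to-unicast reduction of [13]. Other borrowed ingredients are credited where they are used.

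## II. Problem Setup and Definitions

We use the model of [4]:

- There are $N$ messages, each in $\mathbb A^t$, where $\mathbb A$ is a finite alphabet and $t\ge1$.
- Senders $S_1$ and $S_2$ hold message sets $\mathcal M_1$ and $\mathcal M_2$, which together contain all messages. The private sets are $\mathcal P_1=\mathcal M_1\setminus\mathcal M_2$ and $\mathcal P_2=\mathcal M_2\setminus\mathcal M_1$. The common set is $\mathcal P_c=\mathcal M_1\cap\mathcal M_2$.
- Each message is wanted by exactly one receiver, which knows some of the other messages. A receiver has the same name as its message.

**Definition 1 (Two-sender index code).** Sender $S_s$ maps its messages to a word $C_s\in\mathbb A^{\ell_s}$. For all message values, each receiver must recover its message from $C=(C_1,C_2)$ and its side information. The length of the code is $\ell=(\ell_1+\ell_2)/t$.

**Definition 2 (Optimal rates).** For $\mathbb A=\{0,1\}$, the least length with $t$-bit messages is $\beta_t$, and $\beta=\inf_t\beta_t$. For a finite field $\mathbb A=\mathbb F$, the infimum of the lengths of codes with $\mathbb F$-linear encoders, over all $t$, is $\lambda_{\mathbb F}$. We put $\lambda=\inf_{\mathbb F}\lambda_{\mathbb F}$.

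### A. Graphical representation and clique-component digraphs

The side-information digraph $D$ has an arc $v\to u$ when receiver $v$ knows message $u$. We write $N^+(v)$ for the out-neighborhood of $v$, and $D[S]$ for the sub-digraph induced by $S$. The sender-constraint graph $G_o$ joins each message in $\mathcal P_1$ to each message in $\mathcal P_2$. We write $\beta(D,G_o)$ for the two-sender rate and $\beta(D)$ for the single-sender rate, and likewise for other rates.

A clique has both arcs between every two of its vertices. The two-sender clique-cover number $\ell_{\mathsf{CL}}(D,G_o)$ is the least number of cliques partitioning $D$ such that each is contained in $\mathcal M_1$ or $\mathcal M_2$. A cycle is *message connected* if its vertices induce a connected subgraph of the complement of $G_o$.

**Definition 3 (Clique-component digraph).** A digraph is clique-component if each of its strongly connected components is a clique. A single vertex counts as a clique.

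This property passes to induced sub-digraphs. Choosing one vertex from each component gives an induced acyclic sub-digraph, whose order is a lower bound on the single-sender rate [2]. Sending the sum of each component meets this bound. Hence, for a clique-component digraph and every $\mathbb F$,

$$\beta(D)=\lambda_{\mathbb F}(D)=\text{the number of strongly connected components of }D. \tag{1}$$

### B. An information inequality associated with a digraph

All random variables take finitely many values. For a digraph $\Gamma$ on $V$ and a tuple $U=(U_v)_{v\in V}$, put

$$I_\Gamma(U)=\sum_{v}I(U_v;U_{N^+(v)}),\qquad \mathsf{TC}(U)=\sum_vH(U_v)-H(U).$$

The second quantity is the total correlation of $U$. It is nonnegative.

**Definition 4 ($\kappa$-bounded digraph).** The digraph $\Gamma$ is *$\kappa$-bounded* if $I_\Gamma(U)\le\kappa\,\mathsf{TC}(U)$ for every $U$. It is *$\kappa$-bounded over $\mathbb F$* if this holds whenever the $U_v$ are vector-valued affine functions of one uniformly distributed vector over $\mathbb F$.

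We repeatedly use the following consequence of the subadditivity of conditional entropy. If $X_1,\dots,X_p$ are independent, then for every $Y$,

$$\sum_{q=1}^pI(X_q;Y)\le I(X_1,\dots,X_p;Y). \tag{2}$$

## III. Results

### A. A guarantee for the trivial extension of SSUIC schemes

The trivial extension in [4] divides the receivers between the senders and applies an SSUIC scheme to each part. It loses at most a factor 3/2 when that scheme is optimal on the parts.

**Proposition 1.** *For every TSUIC instance,*

$$L:=\min\big\{\beta(D[\mathcal M_1])+\beta(D[\mathcal P_2]),\ \beta(D[\mathcal M_2])+\beta(D[\mathcal P_1])\big\}\le\tfrac32\,\beta(D,G_o).$$

*If $\lambda_{\mathbb F}=\beta$ on these four sub-digraphs, then $\lambda_{\mathbb F}(D,G_o)\le L$. If $D$ is clique-component, then $\ell_{\mathsf{CL}}(D,G_o)\le L$.*

*Proof:* Take a two-sender code. Fixing the messages outside $\mathcal M_s$ turns $(C_1,C_2)$ into a single-sender code for $D[\mathcal M_s]$. Thus $\beta(D[\mathcal M_s])\le\beta(D,G_o)$.

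Fixing the messages outside $\mathcal P_s$ makes the other sender's word constant, so $C_s$ alone is a code for $D[\mathcal P_s]$. Thus $\beta(D[\mathcal P_1])+\beta(D[\mathcal P_2])\le\beta(D,G_o)$. One of these two terms is at most $\beta(D,G_o)/2$, which proves the bound on $L$.

The remaining statements follow by encoding the two parts separately, using (1) for the last statement. ∎

A three-message instance shows that clique cover can lose the whole factor. Let $a\in\mathcal P_1$, $b\in\mathcal P_2$, and $c\in\mathcal P_c$. Receivers $a$ and $b$ know each other's messages, and receiver $c$ knows $a$. Clique cover has length three, whereas $\{a\oplus c,\ b\oplus c\}$ is a code of length two. Here the better code is linear. We next couple many copies of this instance so that linear codes lose almost all of the saving.

### B. A product construction and bounds on its rate

**Definition 5 (Product instance).** Let $\Gamma_1,\dots,\Gamma_d$ be digraphs on the same $n$-element set $V$, and put $m=n^d$. For $j\in V^d$, let $\mathcal N_0(j)=\{j\}$ and, for $1\le i\le d$,

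$$\mathcal N_i(j)=\{j'\in V^d:\ j'_i\in N^+_{\Gamma_i}(j_i),\ \ j'_p=j_p\text{ for }p\ne i\}.$$

For each $j\in V^d$, the instance $\mathcal T(\Gamma_1,\dots,\Gamma_d)$ has the messages

$$a_j\in\mathcal P_1,\qquad b_j\in\mathcal P_2,\qquad c_{j,0},\dots,c_{j,d}\in\mathcal P_c.$$

Receiver $a_j$ knows $b_j$, and receiver $b_j$ knows $a_j$. Receiver $c_{j,i}$ knows $c_{j,i'}$ for all $i'\ne i$, and $a_{j'}$ for all $j'\in\mathcal N_i(j)$.

The strongly connected components are the $m$ pairs $\{a_j,b_j\}$ and the $m$ cliques $c_j=(c_{j,0},\dots,c_{j,d})$. No sender holds both messages of a pair. The digraph is therefore clique-component, and

$$\beta(D)=2m,\qquad \ell_{\mathsf{CL}}(D,G_o)=3m. \tag{3}$$

**Lemma 1.** *If each $\Gamma_i$ has a single-sender code of length $r_i$ for $t$-bit messages, then the product instance satisfies*

$$\beta_t(D,G_o)\le\Big(2+\frac1n\sum_{i=1}^d r_i\Big)m.$$

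*Proof:* Both senders can compute $y_j=\bigoplus_{i=0}^d c_{j,i}$. For every $j$, sender $S_1$ transmits $a_j\oplus y_j$ and sender $S_2$ transmits $b_j\oplus y_j$.

A *line in direction $i$* is a subset of $V^d$ obtained by fixing all coordinates except the $i$th. There are $m/n$ lines in each direction. For each line in direction $i$, sender $S_1$ also transmits the code for $\Gamma_i$, applied to the values $y_j$ on that line.

Receivers $a_j$ and $b_j$ obtain $a_j\oplus b_j$ and decode. Receiver $c_{j,i}$ uses its side information to obtain $y_{j'}$ for all $j'\in\mathcal N_i(j)$. This gives $y_j$, directly if $i=0$ and through the line code otherwise. It then cancels the other messages of its clique. ∎

A general code need not use the sums $y_j$, and different members of a clique may learn different functions of it. The following bound allows for this.

**Lemma 2.** *Let $\kappa\ge1$. If $\Gamma_i$ is $\kappa$-bounded for at least $h$ indices $i$, then the product instance satisfies*

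$$\beta(D,G_o)\ge\Big(3-\frac{\kappa}{h+1}\Big)m.$$

*If $\Gamma_i$ is $\kappa$-bounded over $\mathbb F$ for at least $h$ indices $i$, then the same bound holds for $\lambda_{\mathbb F}(D,G_o)$.*

*Proof:* Take a code of length $(3-\sigma)m$. Let the messages be independent and uniform, and normalize entropy so that each message has entropy one. Write $a,b,c$ for the three full message tuples.

*Step 1: information revealed about the common messages.* We claim that $(C,c)$ determines $(a,b)$. Suppose that $(a,b,c)$ and $(\tilde a,\tilde b,c)$ have the same codeword. Since $C_1$ does not depend on $b$ and $C_2$ does not depend on $a$, the tuple $(\tilde a,b,c)$ has that codeword too. Receiver $a_j$ cannot distinguish it from $(a,b,c)$, so $\tilde a_j=a_j$ for every $j$. Similarly, $\tilde b=b$.

It follows that $H(C\mid c)\ge2m$. Since $H(C)\le(3-\sigma)m$,

$$I(c;C)\le(1-\sigma)m. \tag{4}$$

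On the other hand, decoding at receiver $c_{j,i}$ gives

$$I(c_j;C,a_{\mathcal N_i(j)})\ \ge\ I\big(c_{j,i};C,a_{\mathcal N_i(j)}\,\big|\,(c_{j,i'})_{i'\ne i}\big)=1. \tag{5}$$

*Step 2: two potentials.* For $0\le i\le d$, an *$i$-block* is a set $V^i\times\{s\}$ with $s\in V^{d-i}$. The $i$-blocks partition $V^d$. Summing over all $i$-blocks $B$, define

$$z_i=\sum_BH(a_B\mid C),\qquad w_i=\sum_BI(c_B;C,a_B).$$

The $0$-blocks are single points, and the only $d$-block is $V^d$. By (5) with $i=0$, and by (4),

$$z_0\le m,\qquad w_0\ge m,\qquad w_d=I(c;C)+I(c;a\mid C)\le(1-\sigma)m+z_d. \tag{6}$$

*Step 3: one direction.* Fix $i\ge1$ and an $i$-block $B$. The value of the $i$th coordinate splits $B$ into $(i-1)$-blocks $B_v$, $v\in V$. Put

$$X_v=c_{B_v},\qquad U_v=a_{B_v},\qquad U'_v=(U_u)_{u\in N^+_{\Gamma_i}(v)}.$$

For every $j\in B_v$, the tuple $a_{\mathcal N_i(j)}$ is part of $U'_v$. Using (2) and (5), and then the chain rule, we get

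$$
\begin{aligned}
|B_v|&\le I(X_v;C,U'_v)\\
&\le I(X_v;C)+I(X_v,U_v;U'_v\mid C)\\
&=I(X_v;C)+I(U_v;U'_v\mid C)+I(X_v;U'_v\mid C,U_v).
\end{aligned} \tag{7}
$$

We sum (7) over all $B$ and $v$. The left sides sum to $m$. By (2) and (4), the first terms on the right sum to at most $(1-\sigma)m$.

For the third terms, both $U_v$ and $U'_v$ are parts of $a_B$, so

$$0\le I(X_v;U'_v\mid C,U_v)\le I(X_v;C,a_B)-I(X_v;C,U_v).$$

Applying (2) within each $B$ shows that these terms sum to at most $w_i-w_{i-1}$. Hence $w_i\ge w_{i-1}$, and

$$\sigma m\le\sum_B\sum_vI(U_v;U'_v\mid C)+w_i-w_{i-1}. \tag{8}$$

We also have

$$z_{i-1}-z_i=\sum_B\Big(\sum_vH(U_v\mid C)-H(a_B\mid C)\Big)\ge0.$$

Suppose now that $\Gamma_i$ is $\kappa$-bounded. Apply Definition 4 to the law of $(U_v)$ given each value of $C$, and average. Then (8) gives

$$\sigma m\le\kappa(z_{i-1}-z_i)+(w_i-w_{i-1}). \tag{9}$$

For an $\mathbb F$-linear code, the message vector given $C$ is uniform on an affine subspace. In that case, $\kappa$-boundedness over $\mathbb F$ suffices for (9).

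*Step 4: all directions.* The right side of (9) is nonnegative for every $i$, and (9) holds for at least $h$ indices. Summing, and using (6) and $\kappa\ge1$, gives

$$h\sigma m\le\kappa(z_0-z_d)+w_d-w_0\le\kappa(m-z_d)+z_d-\sigma m\le(\kappa-\sigma)m.$$

Thus $\sigma\le\kappa/(h+1)$. ∎

### C. Clique cover and the limit of linear codes

In SSUIC, a low-rank matrix that vanishes on the arcs and has nonzero diagonal forces linear codes to be long. The tensor argument behind this fact appears in [14], [9], and in fractional form in [15]. We need a version for subspaces of unequal dimensions.

**Lemma 3.** *Let $\Gamma$ be a digraph on $V$. Suppose that $M\in\mathbb F^{V\times V}$ has rank at most $r$, has nonzero diagonal entries, and satisfies $M_{vu}=0$ for every arc $v\to u$. Then $\Gamma$ is $r$-bounded over $\mathbb F$.*

*Proof:* Let the $U_v$ be affine functions of a uniform vector, and measure entropy in field symbols. Let $Z_v$ be the span of the linear parts of the coordinates of $U_v$. Let $R$ be the kernel of the summation map from the external direct sum $\bigoplus_vZ_v$ to $\sum_vZ_v$. Then

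$$\mathsf{TC}(U)=\dim R,\qquad I_\Gamma(U)=\sum_v\dim Y_v,\quad\text{where } Y_v=Z_v\cap\sum_{u\in N^+(v)}Z_u.$$

Write $\pi_u:R\to Z_u$ for the coordinate projection. Every $y\in Y_v$ is the $v$-coordinate of an element of $R$ supported on $\{v\}\cup N^+(v)$. Lifting a basis of $Y_v$ gives a subspace $R_v\subseteq R$, supported on this set, that $\pi_v$ maps isomorphically onto $Y_v$.

Let $g_v$ be row $v$ of $M$, and let $G$ be the row space. Consider the linear map

$$\bigoplus_vR_v\to R\otimes G,\qquad (x_v)_v\mapsto\sum_vx_v\otimes g_v.$$

Suppose that $(x_v)_v$ maps to zero. Applying $\pi_u$ to the first factor and taking coordinate $u$ of the second gives $\sum_vM_{vu}\pi_u(x_v)=0$. For $v\ne u$, either $v\to u$ is an arc and $M_{vu}=0$, or it is not and $\pi_u(x_v)=0$. Hence $M_{uu}\pi_u(x_u)=0$, and so $x_u=0$.

The map is therefore injective, and $\sum_v\dim Y_v\le r\dim R$. ∎

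We apply this to Nagy's Ramsey graph [16] and its complement. Let $k\ge3$, let $V$ consist of the three-element subsets of $\{1,\dots,k\}$, and put $n=\binom k3$. Distinct sets $u,v$ are joined in both directions in $\Gamma_{\rm odd}$ if $|u\cap v|=1$, and in $\Gamma_{\rm even}$ if $|u\cap v|\in\{0,2\}$.

**Lemma 4.** *(i) Over every finite field, at least one of $\Gamma_{\rm odd}$ and $\Gamma_{\rm even}$ is $(k+1)$-bounded.*

*(ii) For one-bit messages, $\Gamma_{\rm odd}$ has a linear code of length $k$, and $\Gamma_{\rm even}$ has a code of length $2k$ whose bits are polynomials of degree at most two over $\mathbb F_2$.*

*Proof:* (i) The matrix $(|u\cap v|)$ is the Gram matrix of vectors of length $k$, so its rank is at most $k$. In characteristic two, its diagonal is nonzero and it vanishes on the arcs of $\Gamma_{\rm even}$. In odd characteristic, the matrix $(|u\cap v|-1)$ has rank at most $k+1$, has diagonal entries $2\ne0$, and vanishes on the arcs of $\Gamma_{\rm odd}$. Lemma 3 applies in both cases.

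(ii) Regard the message bits $y_u$ as integers, and put $s_e=\sum_{u\ni e}y_u$ for $1\le e\le k$. For $\Gamma_{\rm odd}$, send every $s_e$ modulo two. Receiver $v$ decodes from

$$\sum_{e\in v}s_e=\sum_u|u\cap v|\,y_u\equiv y_v+\sum_{u:\,|u\cap v|=1}y_u\pmod 2.$$

For $\Gamma_{\rm even}$, send every $s_e$ modulo four. Receiver $v$ computes, modulo four,

$$\sum_{e\in v}s_e+\sum_{e=1}^ks_e=\sum_u(|u\cap v|+3)\,y_u.$$

The terms with $|u\cap v|=1$ vanish, and the terms with $|u\cap v|\in\{0,2\}$ are known. What remains is $2y_v$ modulo four, which determines $y_v$.

The two binary digits of $s_e$ modulo four are the parities of $s_e$ and $\binom{s_e}{2}$. These are the first two elementary symmetric polynomials in $(y_u)_{u\ni e}$ over $\mathbb F_2$. ∎

**Theorem 1.** *For every $\varepsilon>0$, there are an integer $m\ge1$ and an explicit TSUIC instance on a clique-component digraph such that*

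$$2m\le\beta(D,G_o)\le\beta_1(D,G_o)\le(2+\varepsilon)m,$$

*while, for every finite field $\mathbb F$,*

$$(3-\varepsilon)m\le\lambda_{\mathbb F}(D,G_o)\le\ell_{\mathsf{CL}}(D,G_o)=3m.$$

*The upper bound on $\beta_1$ holds with encoders of degree at most two over $\mathbb F_2$.*

*Proof:* Put $h=\lceil k^{3/2}\rceil$. Form the product instance from $h$ copies of $\Gamma_{\rm odd}$ and $h$ copies of $\Gamma_{\rm even}$, so that $m=n^{2h}$. By Lemmas 1 and 4(ii),

$$\frac{\beta_1(D,G_o)}{m}\le2+\frac{3kh}{n}=2+\frac{18h}{(k-1)(k-2)}.$$

The sums $y_j$ in Lemma 1 are linear over $\mathbb F_2$, so the encoders have degree at most two. By Lemmas 2 and 4(i), every finite field satisfies

$$\frac{\lambda_{\mathbb F}(D,G_o)}{m}\ge3-\frac{k+1}{h+1}.$$

Both error terms are $O(k^{-1/2})$, so it suffices to take $k$ large, of order $\varepsilon^{-2}$. The remaining bounds follow from (3) and $\beta(D)\le\beta(D,G_o)$. The instance has $(2h+3)n^{2h}$ messages. ∎

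**Corollary 1.** *Over all TSUIC instances on clique-component digraphs,*

$$\sup\frac{\lambda(D,G_o)}{\beta(D,G_o)}=\sup\frac{\ell_{\mathsf{CL}}(D,G_o)}{\beta(D,G_o)}=\frac32.$$

*For each finite field $\mathbb F$, the supremum of $\lambda_{\mathbb F}(D,G_o)/\beta(D,G_o)$ is also $3/2$ over the larger class where $\lambda_{\mathbb F}=\beta$ on the four sub-digraphs in Proposition 1.*

*Proof:* Proposition 1 gives the upper bounds. Theorem 1 and (1) give the lower bounds. ∎

In particular, the cycle-cover, local-chromatic, and partitioned local-chromatic schemes of [4] all have length at least $(3-\varepsilon)m$ on the instance of Theorem 1. So does every refinement of them that remains linear over a finite field.

### D. Approximating the optimal rate of general codes

No computable formula for the SSUIC rate is provided by its multi-letter characterization [17], and Chen [18] proved that the exact comparison $\beta(\Gamma)<K$, for a given digraph and integer, is undecidable. For a clique-component TSUIC instance, by contrast, the number $L$ in Proposition 1 approximates the rate within a factor 3/2 and is found by counting components. We now reduce the approximation of arbitrary SSUIC rates to any improvement of this factor.

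We first relate Definition 4 to general codes. The next lemma uses a covering argument in the style of Marton [19], and is related to the characterization in [17, Theorem 2].

**Lemma 5.** *Let $\Gamma$ have $n$ vertices. For any jointly distributed $U=(U_v)$ and $Q$,*

$$\beta(\Gamma)\cdot\min_vI(U_v;U_{N^+(v)},Q)\le\rho(U,Q):=\sum_vH(U_v)-H(U\mid Q).$$

*Proof:* Measure entropy in bits, and denote the minimum by $\tau$. Since $\rho\ge0$, we may assume $\tau>0$. By continuity, we may also assume that all probabilities are rational. Let $b\to\infty$ through multiples of their common denominator.

Fix a sequence $q$ of length $b$ whose empirical distribution is the law of $Q$. Let $T_v$ be the set of length-$b$ sequences whose empirical distribution is the law of $U_v$. Call a family of sequences indexed by a vertex set $S$ *matched* if its joint empirical distribution with $q$ is the law of $(U_S,Q)$. The standard estimates for type classes give two facts:

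- The matched elements form a fraction $p=2^{-b\rho+o(b)}$ of $\prod_vT_v$.
- For a matched family indexed by $N^+(v)$, at most a fraction $2^{-b\tau+o(b)}$ of $T_v$ extends it to a matched family indexed by $\{v\}\cup N^+(v)$.

Fix $0<\delta<\tau$ and put $t=\lfloor b(\tau-\delta)\rfloor$. A random codebook $\phi$ assigns an independent uniform element $\phi_v(\xi)\in T_v$ to every $v$ and every $\xi\in\{0,1\}^t$. Call a message tuple $x$ *good* for $\phi$ if $(\phi_v(x_v))_v$ is matched and, for every $v$, the only $\xi$ making $\big(\phi_v(\xi),(\phi_u(x_u))_{u\in N^+(v)}\big)$ matched is $\xi=x_v$. For large $b$, a fixed tuple is good with probability at least

$$p\big(1-n2^{t-b\tau+o(b)}\big)\ge p/2.$$

Take $\lceil2nt/p\rceil$ independent codebooks. The expected number of tuples that are good for none of them is at most $2^{nt}e^{-nt}<1$. Hence some list of this size contains a good codebook for every tuple.

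The sender names such a codebook, using $b\rho+o(b)$ bits. Each receiver decodes without error by finding its unique matched value. Therefore $\beta(\Gamma)\le\rho/(\tau-\delta)$, and we let $\delta\to0$. ∎

Lemma 5 controls the least mutual information, whereas Definition 4 concerns a sum. We pass from one to the other by reweighting vertices. A *blow-up* of $\Gamma$ replaces each vertex $v$ by a clique of $\omega_v\ge0$ copies, and each arc $v\to u$ by all arcs from copies of $v$ to copies of $u$. For an $n$-vertex digraph $\Gamma$, let $\mathcal B(\Gamma)$ be the finite set of its blow-ups with between $n$ and $2n$ vertices.

**Lemma 6.** *Every $\Gamma'\in\mathcal B(\Gamma)$ satisfies $\beta(\Gamma')\le\beta(\Gamma)$. At least one of them is $(2n/\beta(\Gamma))$-bounded.*

*Proof:* For the first claim, apply a code for $\Gamma$ to the XORs of the cliques of copies, taking an empty XOR to be zero.

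For the second claim, put $\beta=\beta(\Gamma)$. As $(U,Q)$ varies, consider the set of vectors

$$\big(I(U_v;U_{N^+(v)},Q)-\rho(U,Q)/\beta\big)_v\in\mathbb R^n.$$

This set is closed under addition, by taking independent products. By Lemma 5, it misses the open positive orthant. So does its convex hull: a positive convex combination could be perturbed to have rational coefficients and then scaled to a sum. The separating hyperplane theorem now gives a probability vector $\mu$ such that, for all $(U,Q)$,

$$\sum_v\mu_vI(U_v;U_{N^+(v)},Q)\le\rho(U,Q)/\beta. \tag{10}$$

The blow-up $\Gamma'$ with $\omega_v=\lfloor2n\mu_v\rfloor$ belongs to $\mathcal B(\Gamma)$. Let $W$ be any tuple of random variables indexed by its vertices. For each $v$ with $\omega_v>0$, choose a copy whose term in $I_{\Gamma'}(W)$ is largest, and call its variable $U_v$. If $\omega_v=0$, let $U_v$ be constant. Let $Q$ consist of all unchosen variables.

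The variables at the out-neighbors of the chosen copy of $v$ are among $(U_{N^+(v)},Q)$. Also,

$$\rho(U,Q)=\sum_vH(U_v)+H(Q)-H(W)\le\mathsf{TC}(W).$$

Together with (10), these facts give

$$I_{\Gamma'}(W)\le\sum_v\omega_vI(U_v;U_{N^+(v)},Q)\le\frac{2n}{\beta}\,\mathsf{TC}(W).$$

This proves the second claim. ∎

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1/2)$. Suppose that an oracle returns, for each TSUIC instance on a clique-component digraph, a rational number $A$ with*

$$\beta(D,G_o)\le A\le\big(\tfrac32-\varepsilon\big)\beta(D,G_o).$$

*Then an algorithm using this oracle computes $\beta(\Gamma)$, for any given digraph $\Gamma$, to any prescribed positive accuracy.*

*Proof:* Let $\Gamma$ have $n\ge1$ vertices and put $\beta=\beta(\Gamma)\in[1,n]$. For $d\ge1$ and each $\Gamma'\in\mathcal B(\Gamma)$, query the product instance formed from $d$ copies of $\Gamma'$, and divide the answer by $|V(\Gamma')|^d$. Let $g(d)$ be the largest of these finitely many numbers. Lemmas 1, 2, and 6 give

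$$3-\frac{2n}{(d+1)\beta}\le g(d)\le\Big(\frac32-\varepsilon\Big)\Big(2+\frac{d\beta}{n}\Big). \tag{11}$$

Search for the least $d^*\ge1$ with $g(d^*)\ge3-\varepsilon$. By the left inequality in (11), the search stops no later than $\lfloor2n/(\varepsilon\beta)\rfloor$. The right inequality gives $3-\varepsilon\le3-2\varepsilon+3d^*\beta/(2n)$. Hence

$$\frac{2\varepsilon n}{3d^*}\le\beta\le\frac{2n}{\varepsilon d^*}.$$

This determines $\beta$ within the fixed factor $3/\varepsilon^2$.

Arbabjolfaei and Kim [17, Eq. (7)] proved that $\beta(\Gamma_1\circ\Gamma_2)=\beta(\Gamma_1)\beta(\Gamma_2)$ for the lexicographic product of any two digraphs. Apply the procedure above to the $p$th lexicographic power of $\Gamma$ and take $p$th roots. This determines $\beta$ within the factor $(3/\varepsilon^2)^{1/p}$, which tends to one. Since $\beta\le n$, any prescribed additive accuracy follows. ∎

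### E. Cycles that are not message connected

In SSUIC, cycle cover is optimal when the cycles of the digraph are vertex-disjoint. In TSUIC, a digraph consisting of one cycle that is not message connected allows no saving [4]. We show that disjoint cycles of this kind, joined by arcs that create no new cycles, can already require nonlinear coding. Thus the large cliques of Theorem 1 are not needed for a separation.

**Theorem 3.** *Let $k\ge3$ and $n=\binom k3$. There is a TSUIC instance with $12n$ messages whose only cycles are vertex-disjoint 2-cycles, none message connected, such that*

$$\beta(D)=8n,\qquad\beta_1(D,G_o)\le8n+3k,\qquad\lambda(D,G_o)\ge8n+\frac{n}{k+2}.$$

*In particular, $\lambda(D,G_o)>\beta(D,G_o)$ for $k\ge23$.*

*Proof:* The instance has two disjoint halves, one for each $\Gamma\in\{\Gamma_{\rm odd},\Gamma_{\rm even}\}$. For each vertex $v$ of $\Gamma$, its half has messages $a_v,a'_v\in\mathcal P_1$, $b_v,b'_v\in\mathcal P_2$, and $c_v,c'_v\in\mathcal P_c$. The side information is as follows.

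| Receiver | $a_v$ | $b_v$ | $a'_v$ | $b'_v$ | $c_v$ | $c'_v$ |
|---|---|---|---|---|---|---|
| Knows | $b_v$ | $a_v$ | $b'_v,\ a_v$ | $a'_v,\ a_{N^+(v)}$ | $a'_v$ | $b'_v$ |

The only cycles are the pairs $\{a_v,b_v\}$ and $\{a'_v,b'_v\}$, and none is message connected. By (1), $\beta(D)=8n$.

*Upper bound.* In each half and for each $v$, sender $S_1$ transmits $a_v\oplus c_v\oplus c'_v$ and $a'_v\oplus c_v$. Sender $S_2$ transmits $b_v\oplus c_v\oplus c'_v$ and $b'_v\oplus c'_v$. Sender $S_1$ also applies the code of Lemma 4(ii) to $(a_v)_v$.

Receivers $c_v$ and $c'_v$ decode directly. Every receiver can compute $a_v\oplus b_v$ and $a_v\oplus a'_v\oplus b'_v$. This serves the other four receivers, since $b'_v$ first obtains $a_v$ from the code for $\Gamma$. The total length is $8n+3k$.

*Lower bound.* Take an $\mathbb F$-linear code of length $8n+\delta$, with independent uniform messages of entropy one. By Lemma 4(i), one half has a graph $\Gamma$ that is $(k+1)$-bounded over $\mathbb F$. Let $X$ be the tuple of its messages. Write $H_*$ and $I_*$ for quantities conditioned on $C$ and on all messages of the other half. Under this conditioning, $X$ is uniform on an affine subspace.

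In either half, the decoders determine all messages from $C$ and that half's $(a,a')$. The other half therefore has entropy at most $2n$ given $C$, and

$$2n-\delta=12n-(8n+\delta)-2n\le H_*(X)\le H_*(a)+n. \tag{12}$$

Put $\eta=n-H_*(a)$. Then $0\le\eta\le\delta$, and the conditional total correlation of $a$ is at most $\eta$.

Under the conditioning, $(a',b')$ also determines $X$. Indeed, it determines $(c,c')$ through their decoders. The codeword and all common messages then determine $a$ and $b$, as in Step 1 of Lemma 2.

Let $E_v=(a'_v,b'_v)$. The decoders at $a'_v$ and $b'_v$ give $H_*(E_v\mid a_v)\le1$ and $H_*(E_v\mid a_{N^+(v)})\le1$. For any variables, $I(Y;Z)\ge I(E;Y)+I(E;Z)-I(E;Y,Z)$, since the difference is $I(Y;Z\mid E)$. Hence

$$I_*(a_v;a_{N^+(v)})\ge2H_*(E_v)-2-I_*(E_v;a)=H_*(E_v)+H_*(E_v\mid a)-2.$$

Sum over $v$. Using the boundedness of $\Gamma$, subadditivity, and (12), we obtain

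$$(k+1)\eta\ge H_*(X)+H_*(X\mid a)-2n=2H_*(X)-H_*(a)-2n\ge n-2\delta+\eta.$$

Thus $n\le k\eta+2\delta\le(k+2)\delta$, as required. Finally, $n/(k+2)>3k$ when $k\ge23$. ∎

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

[4] C. Thapa, L. Ong, and S. J. Johnson, "Graph-theoretic approaches to two-sender index coding," arXiv:1609.08878.

[5] C. Thapa, L. Ong, S. J. Johnson, and M. Li, "Structural characteristics of two-sender index coding," arXiv:1711.08150.

[6] C. Arunachala, V. Aggarwal, and B. S. Rajan, "On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1809.08116.

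[7] C. Arunachala, V. Aggarwal, and B. S. Rajan, "Optimal linear broadcast rates of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1808.09775.

[8] J.-W. Kim and J.-S. No, "Linear index coding with multiple senders and extension to a cellular network," arXiv:1901.07136.

[9] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," arXiv:0806.1919.

[10] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[11] A. Sharififar, P. Sadeghi, and N. Aboutorab, "Broadcast rate requires nonlinear coding in a unicast index coding instance of size 36," arXiv:2102.01526.

[12] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding: An interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

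[14] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, 1996.

[15] B. Bukh and C. Cox, "On a fractional version of Haemers' bound," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[16] Z. Nagy, "A certain constructive estimate of the Ramsey number" (in Hungarian), *Matematikai Lapok*, vol. 23, 1972.

[17] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

[18] R. Chen, "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[19] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.
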